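# Limits of Potentially Safe Sets for the Pendulum with Non-Rigid Cable: Stopping Distance and Transfer Time Below the Rail

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what an arbitrarily strong motor can achieve for a planar pendulum on a cart whose massless cable, of fixed length $l$, must stay taut, and whose load may not rise above the rail. We locate the boundary of the potentially safe set in front of an end stop, asymptotically for large forces and speeds. It contains an explicit dead time that no force removes. We then prove that every rest-to-rest transfer over a distance of at least $10.49\,l$ lasts at least $4\sqrt{2l/g}$. This constant is optimal for each such distance, and we compute the leading correction for a finite force. Allowing slack phases, or a second horizontal direction for the cart, exactly halves the constant.

## 1 Introduction

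This paper establishes performance limits for the pendulum on a cart with a non-rigid cable studied by Esterhuizen and Lévine [4]. The system models an overhead crane, with cart mass $M$, load mass $m$, cable length $l$ and force bound $F$. Nonnegativity of the tension is a *mixed constraint*, involving both state and control.

The *admissible*, or *potentially safe*, set consists of the states from which some control respects the constraints forever. In [4] it is obtained from the theory of barriers [2, 3]. The track is unlimited there, so the cart's position and speed play no role. Since the set grows with $F$, one may hope that a strong enough motor also makes the end of a track harmless, and safe transport as fast as desired. We show that both hopes fail under one additional requirement, natural for a crane: the load does not rise above the rail.

Time-optimal crane motions under actuator limits have been widely studied [1, 8, 12, 13], and analytical solutions are available for linear oscillator models [6, 7]. In a controllable linear model with only an input bound, the optimal time tends to zero as the bound grows. Lohéac, Trélat and Zuazua [10] showed that state constraints can keep the minimal time of a linear system positive with unbounded inputs. Koolen, Posa and Tedrake [9] used ballistic comparison to derive limits on balancing with a unilateral contact, an idea also present in our Lemma 1. To our knowledge, the force-independent limits imposed by tautness on the nonlinear crane have not been determined.

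Our contribution, for a taut cable and a load below the rail, has three parts:

- The least stopping distance from speed $V$ is asymptotic to
$$Vt_*+\frac{(M+m)V^2}{2F}$$
as $V$ and $F$ tend to infinity at arbitrary relative rates. This holds for every fixed swing state whose free flight stays strictly below the rail. The dead time $t_*$ is explicit, and equals $\sqrt{2l/g}$ for a hanging load.
- For any force and masses, a rest-to-rest transfer over at least $10.49\,l$ lasts at least $4\sqrt{2l/g}$. For fixed masses and any fixed such distance, the optimal time as $F\to\infty$ is
$$\sqrt{l/g}\,\Big[4\sqrt2+2^{7/6}\big(\sqrt6+\sqrt3-3\big)(Mg/F)^{2/3}+O(Mg/F)\Big].$$
- For these distances, the limiting time is halved if impact-free slack phases are allowed or if the cart moves in a plane. It is zero for a rigid bar, or if the load may pass above the rail by any positive amount.

Section 2 proves two inequalities for a scalar equation. Section 3 applies them to the pendulum. Section 4 interprets the results and examines the hypotheses, and Section 5 lists what remains open. The manoeuvres that show sharpness are built in the appendices.

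## 2 Bounds on the Impulse Transmitted by a Cable

### 2.1 The Depth Equation

In units where $l=g=1$, the depth $\zeta$ of the load below the rail and the tension $T$ per unit load mass satisfy
$$\ddot\zeta=1-T\zeta\quad\text{a.e.}\tag{1}$$
The horizontal pull of the cable has magnitude $T\sqrt{1-\zeta^2}$. In this section we only assume:

**(A2.1)** $T$ is measurable, locally bounded and nonnegative, and $\zeta$ is a $C^1$ solution of (1) with locally Lipschitz derivative.

**(A2.2)** $0\le\zeta\le1$.

No estimate will depend on the bound on $T$. We write $z_+=\max(z,0)$.

**Lemma 1.** *If (A2.1) and (A2.2) hold on $[0,\infty)$, then $\dot\zeta\ge-\sqrt{2\zeta}$. If they hold on $\mathbb R$, then $|\dot\zeta|\le\sqrt{2\zeta}$.*

*Proof.* Since $\ddot\zeta\le1$, we have $0\le\zeta(t+s)\le\zeta(t)+s\dot\zeta(t)+s^2/2$. Take $s=-\dot\zeta(t)$, which is allowed on $[0,\infty)$ when $\dot\zeta(t)<0$, and always on $\mathbb R$. ∎

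### 2.2 The Impulse Theorem

Let
$$\kappa\triangleq\sqrt2\int_0^1\frac{dw}{\sqrt{1-w^4}}=1.85407\ldots$$

**Theorem 1.** *Let $0<c\le1$. Assume (A2.1) and (A2.2) on a compact interval $I$ of length $\Delta<2\sqrt{2c}$, with $\zeta\le c$ on $I$ and $\zeta=c$ at both ends. Then*
$$\int_I T\sqrt{c^2-\zeta^2}\,dt\le\frac{\kappa\Delta^2}{8\sqrt c}.\tag{2}$$

*Proof.* Replacing $\zeta(t)$ and $T(t)$ by $\zeta(\sqrt c\,t)/c$ and $cT(\sqrt c\,t)$ reduces the statement to $c=1$. Write $I=[-b,b]$, $\sigma=t/b$ and $\beta=b^2/2<1$. We compare $\zeta$ with the free flight having the same end values:
$$r\triangleq\zeta-1+\beta(1-\sigma^2).$$
Then $\ddot r=-T\zeta\le0$ and $r(\pm b)=0$, so $r\ge0$ and $\zeta\ge1-\beta>0$. If $r\equiv0$, then $T=0$ a.e. and (2) holds. Otherwise $r>0$ in the interior of $I$, where we now work.

Put $h=1-\zeta$ and $\Lambda(h)=\sqrt{2h-h^2}/(1-h)$. The integrand of (2) is $-\ddot r\,\Lambda(h)$. Define $\chi\in[0,\pi/2)$ by
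$$\cos\chi=1-h/\beta=\sigma^2+r/\beta .$$
Since $\Lambda(h)/\sqrt h$ is increasing, $\Lambda(h)\le\sqrt\beta\,\Lambda(h/\beta)=\sqrt\beta\tan\chi$. Hence
$$r\Lambda(h)\le\beta^{3/2}(\sin\chi-\sigma^2\tan\chi)\le\beta^{3/2}f^2,\qquad f\triangleq\big(1-|\sigma|^{4/3}\big)^{3/4}.\tag{3}$$
The last inequality follows by maximising over $\chi$, the critical point being $\cos^3\chi=\sigma^2$.

We now use Picone's classical identity [11]. For $\delta>0$, the function $f_\delta=(f-\delta)_+$ is Lipschitz with compact support in $(-b,b)$, and integration by parts gives
$$\int_I\frac{-\ddot r}{r}f_\delta^2\,dt=\int_I\dot f_\delta^2\,dt-\int_I\Big(\dot f_\delta-f_\delta\frac{\dot r}{r}\Big)^2dt\le\int_I\dot f^2\,dt .$$
By monotone convergence we may replace $f_\delta$ by $f$ on the left. The substitution $|\sigma|=w^3$ yields
$$\int_I\dot f^2\,dt=\frac2b\int_0^1\frac{3w^4\,dw}{\sqrt{1-w^4}}=\frac{\sqrt2\,\kappa}{b},$$
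because $(1-3w^4)/\sqrt{1-w^4}$ is the derivative of $w\sqrt{1-w^4}$. Multiplying (3) by $-\ddot r/r\ge0$ and integrating bounds the left side of (2) by $\beta^{3/2}\sqrt2\,\kappa/b=\kappa\Delta^2/8$. ∎

### 2.3 The Dead Time Inequality

The next bound does not require the load to return to its initial depth.

**Proposition 1.** *Assume (A2.1) and (A2.2) on $[0,\infty)$, and let $\rho_0\triangleq\sqrt{2\zeta(0)}>0$. Then*
$$\int_0^{\rho_0}(\rho_0-t)\,T\,dt\le4+\frac{2\dot\zeta(0)}{\rho_0}.\tag{4}$$

*Proof.* Let $R=\sqrt{2\zeta}$ and $\rho=\rho_0-t$. By Lemma 1, $e\triangleq1+\dot R\ge0$ as long as $R>0$. Thus $R\ge\rho>0$ on $[0,\rho_0)$, and $q\triangleq\rho/R$ lies in $(0,1]$, with $q(0)=1$ and
$$-\dot q=\frac{1-q+qe}{R}\ge\frac{qe}{R}\ge0 .$$
Equation (1) reads $T=2(1-\dot R^2-R\ddot R)/R^2$. Therefore
$$\frac{\rho T}{2}+\frac{d}{dt}(qe)=\frac eR\,(3q-1-2qe)\le-\dot q\,\Big(3-\frac1q\Big)_+ .$$
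Integrate over $[0,t]$, using $qe\ge0$ and $\int_{1/3}^1(3-1/q)\,dq=2-\ln3<1$. This gives $\frac12\int_0^t\rho T\le e(0)+1$. Letting $t\nearrow\rho_0$ proves (4). ∎

## 3 The Pendulum on a Cart with the Load Below the Rail

### 3.1 The Constrained System

We measure lengths in units of $l$, times in units of $\sqrt{l/g}$, the force $u$ in units of $Mg$ and the tension in units of $mg$. Set $\mu=m/M$ and $a=F/(Mg)$. Let $x$ be the cart's position and $\varphi$ the angle of the cable from the downward vertical, so that $\varphi=\pi-\theta_1$ in the notation of [4]. The load has abscissa $y=x+\sin\varphi$ and depth $\zeta=\cos\varphi$. Newton's laws are (1) and
$$\ddot y=-T\sin\varphi,\qquad\ddot x=u+\mu T\sin\varphi.\tag{5}$$
Elimination gives the model of [4]:
$$(1+\mu\sin^2\varphi)\,\ddot\varphi=-u\cos\varphi-(1+\mu)\sin\varphi-\mu\dot\varphi^2\sin\varphi\cos\varphi,\tag{6}$$
$$(1+\mu\sin^2\varphi)\,T=\dot\varphi^2+\cos\varphi-u\sin\varphi.\tag{7}$$

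**Definition 1.** A motion with measurable control $u$ is *admissible* if $|u|\le a$ and $T\ge0$ a.e., and $|\varphi|\le\pi/2$.

The first two constraints are those of [4]. The third keeps the load below the rail. Admissible motions satisfy (A2.1) and (A2.2).

As in flatness-based planning [5], we construct motions by inversion. Any $C^1$, piecewise $C^2$ angle and bounded $T$ satisfying (1) determine $y$, $x$ and $u$ through (5) and the initial state.

Near the vertical we use $\psi\triangleq2\sin(\varphi/2)$, for which
$$\zeta=1-\psi^2/2,\qquad T\zeta=1+\dot\psi^2+\psi\ddot\psi.\tag{8}$$
From (6) and $\ddot\psi=\ddot\varphi\cos(\varphi/2)-\frac12\dot\varphi^2\sin(\varphi/2)$ we obtain, with $C$ depending only on $\mu$,
$$|\ddot\psi|\le|u|+C|\psi|(1+\dot\psi^2)\qquad\text{if }|\varphi|\le\pi/2,\tag{9}$$
$$|u|\le(1+C\psi^2)|\ddot\psi|+C|\psi|(1+\dot\psi^2)\qquad\text{if }|\psi|\le1.\tag{10}$$

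### 3.2 The Admissible Set in Front of an End Stop

Consider the initial state $(\varphi,\dot\varphi,x,\dot x)=(\varphi_0,\omega_0,x_0,V)$.

**Definition 2.** The *stopping distance* $d_a(\varphi_0,\omega_0,V)$ is the infimum of $\sup_{t\ge0}(x(t)-x_0)$ over admissible motions on $[0,\infty)$, with $\inf\emptyset=+\infty$.

With the track constraint $x\le L$, the admissible set contains every state with $x_0+d_a<L$ and none with $x_0+d_a>L$. Thus $d_a$ locates its boundary.

Let $w_0=\omega_0\sin\varphi_0$ be the load's upward speed. By Lemma 1, no admissible motion exists if $w_0>\sqrt{2\cos\varphi_0}$. Leaving aside the borderline states, we assume:

**(A3.1)** $|\varphi_0|<\pi/2$ and $w_0<\sqrt{2\cos\varphi_0}$.

The free flight time to depth $1$ is $t_b=w_0+\sqrt{w_0^2+2(1-\cos\varphi_0)}$. We define the *dead time*
$$t_*\triangleq\begin{cases}\sqrt{2\cos\varphi_0}&\text{if }\varphi_0\ge0,\\ t_b+\sqrt2&\text{if }\varphi_0<0.\end{cases}$$

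**Theorem 2.** *Assume (A3.1).*

*(i) There is a constant $C$, depending only on $(\varphi_0,\omega_0)$, such that $d_a\ge Vt_*-C$ for all $a,\mu>0$ and $V\ge0$. For a hanging load,*
$$d_a(0,0,V)\ge\sqrt2\,V-5 .$$

*(ii) There are constants $C$ and $a_0$, depending only on $(\mu,\varphi_0,\omega_0)$, such that for all $a\ge a_0$ and $V\ge0$,*
$$\Big|\,d_a-Vt_*-\frac{(1+\mu)V^2}{2a}\,\Big|\le C\Big(1+\frac V{\sqrt a}\Big).\tag{11}$$

*Proof.* Take $x_0=0$. Since $d_a\ge0$, the lower bounds are trivial for $V\le|\omega_0|+1$. We may therefore assume that $W\triangleq\dot y(0)=V+\omega_0\cos\varphi_0$ is positive. Consider an admissible motion with $\sup x<\infty$.

If $\varphi_0\ge0$, put $t_0=0$. Otherwise let $t_0$ be the first zero of $\varphi$. It exists, since $\ddot y\ge0$ while $\varphi<0$ and $y$ is bounded above. In this second case $\zeta(t_0)=1$ and $\dot\zeta(t_0)=0$, and $\ddot\zeta\le1$ implies $t_0\ge t_b$.

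In both cases $t_1\triangleq t_0+\sqrt{2\zeta(t_0)}\ge t_*$. Proposition 1 gives
$$\int_{t_0}^{t_1}(t_1-t)\,T\,dt\le C_0,$$
where $C_0$ depends only on $(\varphi_0,\omega_0)$ and equals $4$ for a hanging load. As $\ddot y\ge0$ before $t_0$ and $\ddot y\ge-T$ afterwards,
$$y(t)\ge\sin\varphi_0+Wt-C_0,\qquad\dot y(t)\ge W-\frac{C_0}{t_1-t}\qquad(0\le t<t_1).\tag{12}$$
Letting $t\nearrow t_1$ and using $x\ge y-1$ proves (i).

For (ii), consider the centre of mass $X=y-\sin\varphi/(1+\mu)$. It satisfies $|X-x|\le1$ and $\ddot X=u/(1+\mu)$. Put $\eta=a^{-1/2}$, with $a$ so large that $2\eta<t_*$. By the mean value theorem, $|\frac{d}{dt}\sin\varphi|\le2/\eta$ at some $t_2\in(t_1-2\eta,t_1-\eta)$. Then (12) gives
$$X(t_2)\ge V(t_*-2\eta)-C,\qquad\dot X(t_2)\ge V-C\sqrt a .$$
Since $\ddot X\ge-a/(1+\mu)$,
$$\sup X\ge X(t_2)+\frac{1+\mu}{2a}\,(V-C\sqrt a)_+^2 .$$
The inequality $(V-C\sqrt a)_+^2\ge V^2-2CV\sqrt a$ now yields the lower bound in (11).

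For the upper bound, let $\tan\varphi_e=a/(1+\mu)$. Appendix A.3 gives an admissible motion that reaches $(\varphi,\dot\varphi)=(\varphi_e,0)$ at a time $t_e\le t_*+Ca^{-1/2}$, with $\dot y\le V+C$ until then. Afterwards, $u=-a$ keeps $\varphi\equiv\varphi_e$, with $T>0$ and $\ddot y=-a/(1+\mu)$. Hence
$$\sup x\le2+(V+C)\,t_e+\frac{(1+\mu)(V+C)^2}{2a},$$
which completes the proof. ∎

### 3.3 The Minimum Transfer Time

**Definition 3.** A *transfer* over $D>0$ is an admissible motion on $[0,t_f]$ with $\varphi=\dot\varphi=\dot x=0$ at both ends and $x(t_f)-x(0)=D$. We denote by $\mathcal T_a(D)$ the infimum of the durations $t_f$, and set $\mathcal T_\infty(D)=\inf_{a>0}\mathcal T_a(D)$.

Let
$$D_0\triangleq4\sqrt2\,\kappa=10.488\ldots,\qquad K\triangleq2^{7/6}\big(\sqrt6+\sqrt3-3\big)=2.652\ldots$$

**Theorem 3.** *For all $\mu>0$ and $D>0$,*
$$4\sqrt2\,\min\big\{1,(D/D_0)^{1/3}\big\}\le\mathcal T_\infty(D)\le\min\big\{4\sqrt2,\,4D^{1/3}\big\}.\tag{13}$$
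*In particular, $\mathcal T_\infty(D)=4\sqrt2$ for every $D\ge D_0$. Moreover, for fixed $\mu$ and $D>D_0$,*
$$\mathcal T_a(D)=4\sqrt2+Ka^{-2/3}+O(a^{-1})\qquad(a\to\infty).\tag{14}$$

*Proof.* The upper bounds are proved in Appendix A.2. For the lower bounds, take a transfer and extend it to $\mathbb R$ by rest.

*Step 1: the bound for all forces.* Since $\dot y$ vanishes at both ends, (5) gives
$$J\triangleq\int_{\{\varphi<0\}}T|\sin\varphi|\,dt=\int_{\{\varphi>0\}}T|\sin\varphi|\,dt,\qquad\dot y\le J,\qquad D\le Jt_f.\tag{15}$$
Suppose $t_f<4\sqrt2$. One of the two open sets in (15) has measure at most $t_f/2<2\sqrt2$. Apply Theorem 1 with $c=1$ to each of its components, of lengths $\Delta_i$. Since $\sum\Delta_i^2\le(\sum\Delta_i)^2$, we get $J\le\kappa t_f^2/32$. Hence $D\le D_0\,(t_f/(4\sqrt2))^3$, which is the lower bound in (13).

From now on $D>D_0$ is fixed and $a$ is large. To prove the lower bound in (14) we may assume $t_f\le4\sqrt2+a^{-1/2}$.

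*Step 2: the speed near the vertical.* By Lemma 1, $|\psi\dot\psi|=|\dot\zeta|\le\sqrt2$. Let $\alpha>0$ be any essential upper bound of $|\ddot\psi|$, and put $\psi_*=(2/\alpha)^{1/3}$. We claim that
$$\dot\psi^2\le\alpha\,(3\psi_*-2|\psi|)\qquad\text{whenever }|\psi|\le\psi_*.\tag{16}$$
If (16) fails at some time, we may change the signs of $t$ and $\psi$ so that $\psi\ge0$ and $\dot\psi>0$ there. The quantity $\dot\psi^2+2\alpha\psi$ is nondecreasing while $\dot\psi>0$. Thus $\dot\psi^2$ stays above $\alpha\psi_*$ until $\psi$ reaches $\psi_*$. At that time $(\psi\dot\psi)^2>\alpha\psi_*^3=2$, a contradiction.

For $|\psi|\ge\psi_*$ we have $\dot\psi^2\le2/\psi_*^2=\alpha\psi_*$. So $|\dot\psi|\le C\alpha^{1/3}$ everywhere. Choosing first $\alpha=\|\ddot\psi\|_\infty$ and using (9), we find $\alpha\le a+C(1+\alpha^{1/3})$. Consequently we may fix
$$\alpha=a+C'a^{1/3},$$
with $C'$ depending only on $\mu$. Put $c=1-\psi_*^2/2$ and
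$$\tau\triangleq\sqrt{\psi_*/\alpha}=2^{1/6}\alpha^{-2/3}=\psi_*^2/\sqrt2 .$$

*Step 3: the time spent away from the vertical.* We claim that each of the sets $\{\psi>\psi_*\}$ and $\{\psi<-\psi_*\}$ has measure at least $2\sqrt{2c}$. Suppose that one of them does not. The identity $c^2(1-\zeta^2)=(c^2-\zeta^2)+\zeta^2(1-c^2)$ implies
$$\sqrt{1-\zeta^2}\le\frac{\sqrt{(c^2-\zeta^2)_+}}{c}+\frac{\sqrt{1-c^2}}{c}\,\zeta .$$
Multiply by $T$ and integrate over the corresponding set in (15). The first term is bounded by Theorem 1, component by component. For the second, (1) gives $\int_0^{t_f}T\zeta\,dt=t_f$. Thus
$$J\le\frac{\kappa}{\sqrt c}+\frac{\sqrt{1-c^2}}{c}\,t_f=\kappa+O(a^{-1/3}).$$
Then (15) gives $D\le D_0+O(a^{-1/3})$, which is false for large $a$.

*Step 4: the time spent near the vertical.* By Step 3, the motion leaves the strip $|\psi|<\psi_*$, later crosses it completely, and finally enters it and comes to rest. These three phases are disjoint. By (16), the crossing lasts at least
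$$2\int_0^{\psi_*}\frac{d\psi}{\sqrt{\alpha(3\psi_*-2\psi)}}=2(\sqrt3-1)\,\tau .$$
From rest, $|\psi|\le\alpha t^2/2$, so reaching $|\psi|=3\psi_*/4$ takes at least $\sqrt{3/2}\,\tau$. By (16), going on to $|\psi|=\psi_*$ takes at least $(\sqrt{3/2}-1)\tau$. The first phase therefore lasts at least $(\sqrt6-1)\tau$, and so does the last, by time reversal. Adding up,
$$t_f\ge4\sqrt{2-\psi_*^2}+2(\sqrt6+\sqrt3-2)\,\tau=4\sqrt2+Ka^{-2/3}+O(a^{-4/3}).\qquad∎$$

**Remark 1.** The two sides of (13) differ by a factor less than $1.55$ for every $D$. Appendix A.2 also shows that $\mathcal T_\infty(D)<4\sqrt2$ for $D<4$. The distance beyond which $\mathcal T_\infty$ is constant therefore lies between $4$ and $D_0$.

## 4 Discussion

Below the rail, a cable can only pull the load upwards. To transmit a large horizontal impulse in a bounded time, it must be nearly horizontal. The load must then be raised almost to the rail without overshooting, and only gravity can slow its ascent. From the hanging position this takes about $\sqrt{2l/g}$, which is the dead time of Theorem 2.

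A fast transfer needs an ascent and a descent on each side of the cart, hence the factor four. For $l=10$ m, the dead time is about $1.4$ s and the limiting transfer time about $5.7$ s. During these ascents and descents the cable is straight but carries no tension. Arcs of this kind were already found on the barrier in [4].

The two masses enter differently. The braking term in (11) depends on $M+m$, whereas the first two terms of (14) do not involve $m$.

The lower bounds of Theorem 2(i) and (13) persist under further restrictions on speed, sway or cable strength. The matching manoeuvres use very large forces and angles, and their purpose is to prove sharpness. The next proposition shows what happens when the hypotheses are relaxed.

**Proposition 2.** *Consider the infimum of the duration of a transfer over $D>0$, taken over all bounded controls, after one of the following changes.*

*(i) If the cable may have slack phases that end without impact, or if it stays taut but the cart moves in a horizontal plane, the infimum is $2\sqrt2$ for every $D\ge\sqrt2\,\kappa=2.622\ldots$*

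*(ii) If the cable is replaced by a rigid bar, still with $|\varphi|\le\pi/2$, the infimum is $0$.*

*(iii) If the constraint $\zeta\ge0$ is replaced by $\zeta\ge-\eta$, for any $\eta>0$, the infimum is $0$.*

The proof is in Appendix B. In the hybrid automaton of [4], safety means never entering the slack location. By (i), this exactly doubles the limiting time of a planar transfer over $D\ge D_0$, compared with impact-free motions that use both locations.

## 5 Concluding Remarks and Future Research

When the load is kept below the rail, increasing the force does not remove the limitations due to tautness. The potentially safe set in front of an end stop retains a margin asymptotically proportional to the speed, and long transfers retain the duration $4\sqrt{2l/g}$. Both facts follow from inequalities valid for all measurable controls, so no assumption on the structure of extremals is needed.

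We have not determined $\mathcal T_\infty(D)$ exactly for $D<D_0$, nor the bounded term in the limit of (11) as $a\to\infty$. It would also be interesting to know how these limits change for a load suspended from a heavy hook, or with a hoist of bounded speed.

## A Construction of the Manoeuvres

### A.1 Elementary Arcs

We describe arcs with $\varphi\ge0$. Their mirror images and time reversals have the same values of $T$ and $|u|$.

Let $v>0$ and let $\alpha$ be large. The estimates below are uniform for $v$ in a compact subset of $(0,\infty)$. In the appendices, $\psi_*$ is the positive root of $\alpha\psi_*^3+\psi_*^2=v^2$, and $\tau=\sqrt{\psi_*/\alpha}$. Then $\psi_*=(v^2/\alpha)^{1/3}(1+O(\alpha^{-2/3}))$, so that
$$\tau=v^{1/3}\alpha^{-2/3}+O(\alpha^{-4/3}),\qquad\sqrt{v^2-\psi_*^2}=v-\tau/2+O(\alpha^{-4/3}).$$

- The *passage* is the arc $\dot\psi=\sqrt{\alpha(3\psi_*-2\psi)}$, $0\le\psi\le\psi_*$, on which $\ddot\psi=-\alpha$. It lasts $(\sqrt3-1)\tau$. By (8), $T\zeta=1+3\alpha(\psi_*-\psi)>0$.
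- The *launch* starts from rest with $\ddot\psi=\alpha$, meets the passage at $\psi=3\psi_*/4$ and follows it. It lasts $(\sqrt6-1)\tau$, and $T>0$ by (8).
- The *flight* is the arc $T=0$, $\dot\zeta=-\sqrt{v^2-\psi^2}$, starting at $\psi_*$. By the choice of $\psi_*$, it continues either of the previous arcs with continuous $\dot\psi$. If $v<\sqrt2$, it reaches $(\varphi_e,0)$, where $\cos\varphi_e=1-v^2/2$, after the time $\sqrt{v^2-\psi_*^2}$.
- The *hold* is $\varphi\equiv\varphi_e$. On it $T=1/\cos\varphi_e$, $u=-(1+\mu)\tan\varphi_e$ and $\ddot y=-\tan\varphi_e$.

On the launch and the passage, $\psi=O(\alpha^{-1/3})$ and $\dot\psi=O(\alpha^{1/3})$. Also $\int T\zeta\,dt=\int(1-\ddot\zeta)\,dt=O(1)$. Hence (10) and $|\ddot y|=T\zeta\tan\varphi$ give
$$|u|\le\alpha+O(\alpha^{1/3}),\qquad\int|\ddot y|\,dt=O(\alpha^{-1/3}).\tag{17}$$

On any arc with $T=0$ and $\varphi\ne0$, we have $\ddot y=0$ and, by (7),
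$$u=\frac{\dot\zeta^2}{\sin^3\varphi}+\cot\varphi.\tag{18}$$
Along the flight, below the rail, this is positive and decreasing. At its start, (8) gives $|\ddot\psi|=\alpha+1/\psi_*$. By (10), the estimates (17) therefore hold on the flight too.

### A.2 Transfers

Let $v<\sqrt2$. On the side $\varphi\le0$, concatenate a launch, a flight, a hold of duration $s\ge0$, a reversed flight and a reversed passage. This ends at $\varphi=0$, at a time denoted $t_f/2$. Continue by $\varphi(t_f-t)=-\varphi(t)$.

The angle is $C^1$, and $\ddot y$ is odd about $t_f/2$, so the motion ends at rest. Its duration is
$$t_f=4v+2s+2(\sqrt6+\sqrt3-3)\,v^{1/3}\alpha^{-2/3}+O(\alpha^{-4/3}).\tag{19}$$
The distance covered is the continuous function
$$\mathcal D(s)=2\int_0^{t_f/2}(t_f/2-t)\,\ddot y\,dt,\tag{20}$$
whose integrand is nonnegative. By (17), $\mathcal D(0)=O(\alpha^{-1/3})$. The descent after the hold lasts at least $v$, because $\ddot\zeta\le1$, so the hold alone contributes at least $s(s+2v)\tan\varphi_e$ to (20).

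For large $\alpha$, any fixed $D>0$ satisfying
$$D\le s(s+2v)\tan\varphi_e\tag{21}$$
is thus covered exactly, with a hold of duration at most $s$. We make three choices.

1. Take $\tan\varphi_e=a/(1+\mu)$ and $\alpha=a-\sqrt a$. By (17), the motion is admissible for large $a$. Here $v=\sqrt2+O(a^{-1})$, and (21) holds with $s=O(a^{-1})$. Then (19) gives the upper bound in (14) for every $D>0$. In particular $\mathcal T_\infty(D)\le4\sqrt2$.
2. For $D\le2\sqrt2$, take $v=D^{1/3}/2$ and $s=2v$. Since $\tan\varphi_e\ge v$, (21) holds. Letting $\alpha\to\infty$ gives $\mathcal T_\infty(D)\le4D^{1/3}$, which completes (13).
3. For $D<4$, choose $j$ with $D/(2\sqrt2)<j<\sqrt2$. Take $\cos\varphi_e=\varepsilon$ and $s=j\varepsilon$. For small $\varepsilon$, (21) holds, and $\mathcal T_\infty(D)\le4\sqrt{2(1-\varepsilon)}+2j\varepsilon<4\sqrt2$.

### A.3 Stops

Assume (A3.1). Let $\tan\varphi_e=a/(1+\mu)$ and $\varepsilon=\cos\varphi_e=O(a^{-1})$. For large $a$, we steer $(\varphi_0,\omega_0)$ admissibly to $(\varphi_e,0)$ in time at most $t_*+O(a^{-1/2})$, with $\int(\ddot y)_+dt=O(1)$.

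*Case $\varphi_0=\omega_0=0$.* Use a launch and a flight with $\alpha=a/2$. They take the time $\sqrt2+O(a^{-2/3})$.

*Case $\varphi_0>0$.* By (A3.1), $\dot\zeta>-\sqrt{2(\zeta-\varepsilon)}$ initially. Impose $\ddot\zeta=-\sqrt a$ until equality holds. This takes a time $O(a^{-1/2})$, during which $\dot\zeta$ is bounded and $\varphi$ stays in a compact subset of $(0,\pi/2)$. Hence $T>0$ and $u=O(\sqrt a)$ by (6). Then set $T=0$. The target is reached after a further time $\sqrt{2(\zeta-\varepsilon)}=t_*+O(a^{-1/2})$, with $u=O(1)$ by (18).

*Case $\varphi_0<0$.* Set $T=0$ until $\psi=-a^{-1/4}$. This happens before $t_b$, and (A3.1) keeps $\zeta$ positive. By (18), $u=O(a^{3/4})$. At the end, $\dot\zeta$ lies between two positive constants, so $\dot\psi$ is of exact order $a^{1/4}$.

A constant negative $\ddot\psi$, of order $a^{3/4}$, now brings $(\psi,\dot\psi)$ to $(0,0)$ in time $O(a^{-1/2})$. On this arc $\psi\ddot\psi\ge0$, so $T>0$ by (8), and $u=O(a^{3/4})$ by (10). Finish as in the first case.

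*Case $\varphi_0=0$, $\omega_0\ne0$.* Keep $\dot\psi=\omega_0$ for the time $a^{-1/2}$. Then set $T=0$ for the time $2\omega_0^2a^{-1/2}$, which restores $\psi$ and reverses $\dot\psi$. A constant $\ddot\psi$ then leads to $(0,0)$ in the time $2a^{-1/2}$. By (8), (10) and (18), $T\ge0$ and $u=O(\sqrt a)$ throughout. Finish as in the first case.

In all cases, $\ddot y>0$ only on at most two arcs of bounded duration, where $|\tan\varphi|\le1$ and $\dot\zeta$ is bounded. There $\int\ddot y\,dt\le\int(1-\ddot\zeta)\,dt=O(1)$.

## B Proof of Proposition 2

**(i)** Let $\xi=y-x$, a scalar or a horizontal vector. Both models satisfy (1) and
$$\ddot y=-T\xi,\qquad\ddot x=u+\mu T\xi,\qquad|\xi|^2+\zeta^2\le1,$$
with $T\ge0$, $\zeta\ge0$, and $T=0$ where the last inequality is strict. If $t_f<2\sqrt2$, Theorem 1 on $[0,t_f]$ gives $\int|\ddot y|\,dt<\kappa$. Hence
$$D=\Big|\int_0^{t_f}(t_f/2-t)\,\ddot y\,dt\Big|<\sqrt2\,\kappa .$$

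Conversely, on the side $\varphi\le0$, use a launch, a flight to depth $\varepsilon<1/2$ and a hold of duration $s$. Then impose $\ddot\zeta=-1$ for the time $\varepsilon$, and $\ddot\zeta=1$ for the time $\varepsilon$. This ends at $\zeta=\varepsilon-\varepsilon^2$ with $\dot\zeta=0$. Extend $\zeta$ evenly about this instant.

On the central interval of length $2\varepsilon$ we have $T=0$, and we use it to change sides. Let $\gamma$ be smooth, odd about the midpoint, and equal to $-\pi/2$ before this interval. Put
$$\xi=\sqrt{1-\zeta^2}\,\sin\gamma\qquad\text{or}\qquad\xi=\sqrt{1-\zeta^2}\,(\sin\gamma,\cos\gamma)$$
in the slack and spatial models respectively. Inversion gives a bounded control, and $\ddot y$ is odd, so the motion is a transfer.

Its distance is continuous in $s$, is $O(\alpha^{-1/3}+\varepsilon)$ for $s=0$, and is at least $s^2\tan\varphi_e$. As $\varepsilon\to0$ and $\alpha\to\infty$, the distance $D$ is therefore attained with $s\to0$, and the duration tends to $2\sqrt2$.

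**(ii)** Fix $t_f>0$. Let $\varphi$ be smooth, compactly supported in $(0,t_f)$ and odd about $t_f/2$, with $0\le\varphi\le1$ on the first half. As $T$ may now have either sign, this defines a transfer. If $G'(\varphi)=\sin\varphi\tan\varphi$ and $G(0)=0$, then (1) and (5) give
$$\ddot y=-\frac{d^2}{dt^2}G(\varphi)+\frac{\dot\varphi^2\sin\varphi}{\cos^2\varphi}-\tan\varphi .$$
The distance covered is thus
$$2\int_0^{t_f/2}(t_f/2-t)\Big(\frac{\dot\varphi^2\sin\varphi}{\cos^2\varphi}-\tan\varphi\Big)dt .$$
It exceeds $D$ if $\varphi$ oscillates often enough between $1/2$ and $1$ on $[t_f/8,t_f/4]$. Multiplying $\varphi$ by a suitable factor in $(0,1)$ then gives exactly $D$.

**(iii)** Fix $0<\varepsilon<\min(\eta,1/2)$, let $\cos\varphi_e=\varepsilon$, and take $v>\sqrt2$. Use a launch and a flight until $\zeta=0$, where $\dot\zeta^2=v^2-2$. Then apply the constant tension $T=k^2$, where $k^2\varepsilon^2-2\varepsilon=v^2-2$.

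The depth now oscillates harmonically between $2/k^2-\varepsilon>-\eta$ and $\varepsilon$. It reaches $(\zeta,\dot\zeta)=(\varepsilon,0)$ within the time $2\pi/k$. Taking $v$ large, and then $\alpha$ large, makes this ascent as short as desired.

On the side $\varphi\le0$, concatenate this ascent, a hold of duration $s$ and the reversed ascent, and extend oddly. The result is a transfer whose distance (20) satisfies
$$\mathcal D(s)-\mathcal D(0)\ge s^2\tan\varphi_e .$$
So $\mathcal D(s)-\mathcal D(0)=D$ for some $s\le\sqrt{D/\tan\varphi_e}$. Follow this transfer by the mirror image of the one with $s=0$. The net displacement is $D$, and the duration is $2s$ plus eight ascent times. It tends to zero when $\varepsilon\to0$ and $v,\alpha$ are chosen accordingly. ∎
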